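# Exploiting a Hedge Learner in an Unknown Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimizer who knows a repeated general-sum game can plan against a Hedge learner and earn far more than the Stackelberg value. We determine how much of this optimal reward is lost when the optimizer knows the step size $\eta$ but neither payoff matrix, and sees only sampled actions and its own noisy rewards. For every nondegenerate game, and hence for almost every game, our algorithm has regret $\tilde{\mathcal O}(T^{2/3}+(T/\eta)^{2/5})$ against the best informed strategy over $T$ rounds. Lower bounds show that both terms are necessary. Over all games, the minimax regret is $\tilde\Theta(\min\{T,\eta^{3/5}T^{7/5}\})$. These results cover $1/T\lesssim\eta\le T^{-1/3}$. At the usual step size $\eta=T^{-1/2}$, the two rates are $\tilde\Theta(T^{2/3})$ and $\Theta(T)$. We obtain them by treating the interaction as reinforcement learning with multinomial logistic transitions along one irreversible trajectory.

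## 1 Introduction

Agents who use no-regret algorithms can be exploited by an opponent who anticipates their updates. Braverman et al. (2018) showed this for auctions. Deng et al. (2019) showed that, in bimatrix games, a time-varying strategy can beat the Stackelberg value by $\Omega(T)$ against mean-based learners such as Hedge. Later work studies the optimal reward against Hedge and the complexity of attaining it (Assos et al., 2024, 2025; Su and Vlatakis-Gkaragkounis, 2026b). In all of these results, the optimizer knows the payoffs.

With unknown payoffs, existing guarantees concern the Stackelberg value (Brown et al., 2023; Zhang et al., 2025). They give up the additional reward available from dynamic play. Su and Vlatakis-Gkaragkounis (2026a), who study zero-sum games, pose the problem of a *partially informed optimizer* that knows the learner's algorithm but not the payoffs. They also list general-sum games as an open direction. We settle the following form of the problem.

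> Against Hedge in an unknown general-sum game, can the optimizer earn nearly as much as a fully informed optimizer, and at what rate?

Our starting point is the work of Park, Kwon, and Lee (2024) on infinite-horizon reinforcement learning with multinomial logistic (MNL) transitions. Their algorithm maintains a confidence set for the transition core and changes its plan only logarithmically often. They compare the values of two states by walking from one to the other and then imitating the best policy there. Their lower bounds linearize the logistic function by the mean value theorem.

Hedge is an MNL model whose core is the learner's payoff matrix, so this approach is a natural fit. Their bounds do not apply directly, for two reasons. The state is the optimizer's cumulative play, which never recurs, so the diameter is infinite. In addition, their curvature parameter $\kappa^{-1}$ can be exponential in $\eta T$.

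**Our Contributions.** Table 1 lists our results. The sizes of the action sets are treated as constants.

*Table 1: Regret against the best informed strategy, for $1/T\lesssim\eta\le T^{-1/3}$.*

| Setting | Regret Upper Bound | Regret Lower Bound |
|---|---|---|
| Nondegenerate games with a fixed margin | $\tilde{\mathcal O}(T^{2/3}+(T/\eta)^{2/5})$ (Theorem 1) | $\Omega(T^{2/3}+(T/\eta)^{2/5})$ (Theorem 3) |
| All games | $\tilde{\mathcal O}(\min\{T,\eta^{3/5}T^{7/5}\})$ (Theorem 2) | $\Omega(\min\{T,\eta^{3/5}T^{7/5}\})$ (Theorem 4) |

- We give an algorithm, `CPT`, whose only parameters are $T$ and $\eta$. To our knowledge, it is the first with sublinear regret against the informed optimum in unknown general-sum games.
- We identify the source of each term. Not knowing one's own payoffs can cost $T^{2/3}$, and not knowing the learner's payoffs can cost $(T/\eta)^{2/5}$. Both costs occur in nondegenerate $3\times3$ games.
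- We show that a guarantee uniform over all games has a threshold at $\eta=T^{-2/3}$, up to logarithms. Above it, regret is linear in some $2\times3$ game, even if the optimizer knows its own payoffs.

The main new tool replaces the finite diameter. We transport an arbitrary plan from one game to a nearby game, changing each action count and each score gap by only a small *relative* amount. The logistic function is insensitive to such changes, however large the scores are. We then arrange the transported plans in increasing order. After a model update, the optimizer can therefore walk forward to the new plan and never has to undo past play.

## 2 Preliminaries

**Notations.** We write $\Delta_m$ for the simplex, $\odot$ for the entrywise product, and $\operatorname{sm}(u)_j=e^{u_j}/\sum_l e^{u_l}$. Vector inequalities are coordinatewise. For a matrix $D$, let $\operatorname{sp}(D)=\max_{i,j,l}|D_{ij}-D_{il}|$, and let $D_J$ be its restriction to the columns in $J$. The squared Hellinger distance is $\mathsf H^2(p,q)=1-\sum_j\sqrt{p_jq_j}$, and $\|p-q\|_1^2\le8\mathsf H^2(p,q)$.

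The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the dimensions $m,n$ and, under Assumption 1, on $\mu$. We assume throughout that $1/T\le\eta\le T^{-1/3}$ and that $T$ exceeds such a constant.

### 2.1 Repeated Game against Hedge

The optimizer and the learner have payoff matrices $A,B\in[0,1]^{m\times n}$. In round $t$, the optimizer chooses $x_t\in\Delta_m$. The *state* is $X_t=x_1+\dots+x_t$, with $X_0=0$. The learner runs Hedge on the payoff vectors $B^\top x_t$, so in round $t$ it plays $y_B(X_{t-1})$, where
$$y_B(X)=\operatorname{sm}(\eta B^\top X).$$
Actions $i_t\sim x_t$ and $j_t\sim y_B(X_{t-1})$ are drawn independently. The optimizer observes $i_t$, $j_t$, and a reward in $[0,1]$ with conditional mean $A_{i_tj_t}$. It knows $T$ and $\eta$, but not $A$ or $B$. Define
$$V^*(A,B)=\max_{x_1,\dots,x_T}\sum_{t=1}^Tx_t^\top Ay_B(X_{t-1}),\qquad \mathrm{Regret}(T)=V^*(A,B)-\sum_{t=1}^Tx_t^\top Ay_B(X_{t-1}).$$
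Regret is nonnegative on every sample path. In particular, $V^*$ is the largest expected reward of any informed strategy, adaptive or not.

### 2.2 Nondegenerate Games

The learner's *gaps* at $X$ are $g_B(X)_j=\max_l(B^\top X)_l-(B^\top X)_j$. Column $j$ is a best response when its gap is zero. The matrix $B$ is *nondegenerate* if no $x\in\Delta_m$ with support size $k$ has more than $k$ pure best responses. This is the learner's half of the standard definition, and it fails only on a set of measure zero (von Stengel, 2002). We quantify it by the *margin*
$$\mu(B)=\min_{x\in\Delta_m}\ \min_{w\perp\mathbf 1,\ \|w\|_2=1}\ \sum_ix_i(Bw)_i^2+\sum_jg_B(x)_jw_j^2,$$
with $\mu(B)=\infty$ if $B$ has one column.

**Lemma 1.** *Every nondegenerate $B$ has $\mu(B)>0$. Moreover, $\mu(B')\ge\mu(B)-C\operatorname{sp}(B'-B)$, and deleting columns that are never best responses does not decrease the margin.*

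**Assumption 1.** $\mu(B)\ge\mu>0$.

The algorithm does not need to know $\mu$.

### 2.3 Multinomial Logistic Model

The law of $j_t$ is an MNL model with features $\eta X_{t-1}\otimes e_j$ and core $B$, in dimension $d=mn$. We use the following properties.

**Lemma 2.**

1. *Both $\|\operatorname{sm}(u)-\operatorname{sm}(u')\|_1$ and $\|\log\operatorname{sm}(u)-\log\operatorname{sm}(u')\|_\infty$ are at most $2\|u-u'\|_\infty$. Also, $\mathrm{KL}(\operatorname{sm}(u)\,\|\operatorname{sm}(u'))\le\frac12\|u-u'\|_\infty^2$.*
2. *If $g\ge0$, $\min_jg_j=0$, and $\|b\|_\infty\le1/2$, then $\|\operatorname{sm}(-\eta g)-\operatorname{sm}(-\eta g\odot(\mathbf 1+b))\|_1\le2n\|b\|_\infty$.*

A *curve* is a Lipschitz, coordinatewise nondecreasing map $Z$ from an interval to $\mathbb R_+^m$. Its value is
$$I_{A,B}(Z)=\int\dot Z(s)^\top Ay_B(Z(s))\,ds.$$
This does not depend on the parametrization, and it lies between zero and the $\ell_1$-length of $Z$.

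The optimizer *follows* a curve by covering one unit of $\ell_1$-length per round and playing the displacement as $x_t$. To *walk* is to follow a straight segment. If $Z^{(t)}$ is the piece covered in round $t$, Lemma 2 gives, for any matrices with entries in $[0,1]$,
$$\big|x_t^\top Ay_B(X_{t-1})-I_{A,B}(Z^{(t)})\big|\le2\eta.\tag{1}$$

## 3 Algorithm and Regret Bounds

Our algorithm is Calibrate, Plan, and Track (`CPT`). It uses the parameters
$$\tau=\max\{T^{2/3},(T/\eta)^{2/5}\},\qquad h=\lfloor\min\{\tau,1/\eta\}\rfloor,\qquad K=\lceil5d\log T\rceil+1,$$
$$R=\tau\log^2T,\qquad\Gamma=KR\log T,\qquad s_0=4\Gamma.$$
If $\eta\le T^{-2/3}$, then $\tau=(T/\eta)^{2/5}\le1/\eta$. Otherwise $\tau=T^{2/3}>1/\eta$. In both cases, $\eta T\le\tau\le T^{4/5}$ and $h\ge\lfloor T^{1/3}\rfloor$.

### 3.1 Confidence Sets for the Learner's Payoffs

Let $L_t(B')=-\sum_{s\le t}\log y_{B'}(X_{s-1})_{j_s}$ and $\beta=(4d+2)\log T+8$. Define the nested convex sets
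$$\mathcal C_t=\Big\{B'\in[0,1]^{m\times n}:\ L_s(B')\le\min_{[0,1]^{m\times n}}L_s+\beta\ \text{ for all }s\le t\Big\}.$$
The *model* $B_1$ is the centroid of $\mathcal C_0$. We set $B_{t+1}=B_t$ if $B_t\in\mathcal C_t$. Otherwise $B_{t+1}$ is the centroid of $\mathcal C_t$, and a new *episode* begins. Write $\mathsf H_t^2(B')=\mathsf H^2(y_B(X_{t-1}),y_{B'}(X_{t-1}))$.

**Lemma 3.** *For any $B$ and any strategy, the following hold with probability at least $1-1/T$.*

1. *For all $t$ and all $B'\in\mathcal C_t$, we have $\sum_{s\le t}\mathsf H_s^2(B')\le\beta$.*
2. *There are at most $K$ episodes, and $\sum_{t\le T}\mathsf H_t^2(B_t)\le K(\beta+1)$.*

The volume of $\mathcal C_t$ plays the role of the determinant in Park et al. (2024), and no curvature parameter appears.

### 3.2 Transporting a Plan between Games

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Given a matrix $B'$, a desired state $z\ge0$, and desired gaps $g\ge0$ with $\min_jg_j=0$, set
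$$N=\Pi\big(B'^\top\operatorname{diag}(z)B'+\operatorname{diag}(g)\big)\Pi,\qquad\rho=\Pi(B'^\top z+g),\qquad w=N^{-1}\rho.$$
The inverse is taken on $\mathbf 1^\perp$, and $w=0$ if there is only one column. The *corrected state* is
$$\Phi(B',z,g)=z\odot(\mathbf 1-B'w).$$

**Lemma 4.** *Let $\mu(\hat B)\ge\mu/2$ and $x\in\Delta_m$. Suppose that*
$$\xi=\operatorname{sp}(B'-\hat B)+\|z-x\|_1+\|g-g_{\hat B}(x)\|_1$$
*is below a sufficiently small constant. Then $N\succeq(\mu/4)\Pi$, $\|w\|_1\le C\xi\le1/2$, and*
$$g_{B'}(\Phi(B',z,g))=g\odot(\mathbf 1-w).$$

A *plan* is a curve $P$ on $[0,T]$ with $\|P(s)\|_1=s$. Given a plan and a reference matrix $\hat B$, define, for $k\in[K]$ and $s\in[s_0,T]$,
$$Z_{k,B'}(s)=\exp\Big(-\frac{(K+1-k)R\log T}{s}\Big)\,\Phi\big(B',\,P(s)+4R\mathbf 1,\,g_{\hat B}(P(s))\big).\tag{2}$$
The offset $4R\mathbf 1$ absorbs the exploration. The scalar factor makes the result increase in both $s$ and $k$.

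**Lemma 5.** *Let $\mu(\hat B)\ge\mu/2$, and suppose that $\operatorname{sp}(B'-\hat B)$ and $\operatorname{sp}(B''-\hat B)$ are at most $R/T$. Then $Z=Z_{k,B'}$ has the following properties.*

1. *$Z$ is a curve, $\|Z(s)\|_1$ is strictly increasing, and $Z\ge R\mathbf 1$.*
2. *$Z(s)\le Z_{k',B''}(s)$ whenever $k<k'\le K$.*
3. *$\|Z(s)-P(s)\|_1\le C\Gamma$.*
4. *For every $A'$ with entries in $[0,1]$ and almost every $s$,*
$$\big|\dot Z^\top A'y_{B'}(Z)-\dot P^\top A'y_{\hat B}(P)\big|\le C\Gamma/s.$$

The lemma assumes nothing about the structure of the plan. In particular, the plan may cross best-response boundaries arbitrarily often or stay on them.

### 3.3 Algorithm Description of `CPT`

A *sweep* in direction $x\in\Delta_m$ takes $h$ rounds. It moves the state by $hx_1e_1$, then by $hx_2e_2$, and so on. Let $W_{jl}(B')$ be the polytope of strategies to which both $j$ and $l$ are best responses under $B'$.

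**Algorithm 1 (`CPT`).** Update the model after every round as in Section 3.1.

1. **Warm up.** Sweep once in the uniform direction. If $\eta\le T^{-2/3}$, set $J=[n]$ and go to Step 3.
2. **Calibrate.** Let $\bar B$ be the current model, and let $J$ be the set of its columns that are best responses to some strategy. For each pair with $W_{jl}(\bar B)\neq\emptyset$, let $x^{jl}$ maximize $\min_ix_i$ over that set. Choose a spanning tree of $J$ that maximizes the smallest of these values over its edges. If $J=\{j\}$, use the single pair $(j,j)$. For each edge $(j,l)$, repeat the following $\lceil\tau/h\rceil+K$ times.
   - Let $x$ be the Euclidean projection of $x^{jl}$ onto $W_{jl}$ of the current model.
   - Walk to $t'x$, where $t'$ is the least integer for which $t'x$ dominates the state.
   - Sweep in direction $x$.
3. **Plan.** Let $t_0$ be the number of rounds played. Let $\hat A$ be the matrix of empirical mean rewards and $\hat B$ the current model, both restricted to $J$. Let $P$ linearly interpolate the states of a sequence attaining $V^*(\hat A,\hat B)$. Set $s=s_0$.
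4. **Track.** In episode $k$, with model $B'$, walk to $Z_{k,B'_J}(s)$ and then follow that curve, advancing $s$. When a new episode begins, repeat with the current value of $s$.

If $s$ reaches $T$, or if an instruction cannot be carried out, play arbitrarily for the remaining rounds.

**Theorem 1 (Nondegenerate Games).** *Under Assumption 1, with probability at least $1-3/T$, `CPT` satisfies*
$$\mathrm{Regret}(T)\le C\big(T^{2/3}+(T/\eta)^{2/5}\big)\log^5T.$$

**Theorem 2 (All Games).** *Run the warm-up, form $\hat A$ and $\hat B$ with $J=[n]$, and play the first $T-h$ moves of a sequence attaining $V^*(\hat A,\hat B)$. For every game, with probability at least $1-3/T$,*
$$\mathrm{Regret}(T)\le\min\big\{T,\ C\eta^{3/5}T^{7/5}\sqrt{\log T}\big\},$$
*where $C$ depends only on $m$ and $n$.*

These guarantees are statistical. Each algorithm solves the informed planning problem once, and that problem is NP-hard when the size of the game grows (Assos et al., 2025; Su and Vlatakis-Gkaragkounis, 2026b).

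### 3.4 Regret Analysis of `CPT`

The first two steps deliver the following.

**Lemma 6.** *Under Assumption 1, with probability at least $1-3/T$, the conclusions of Lemma 3 hold, Steps 1 and 2 can be carried out, and:*

1. *$t_0\le R$.*
2. *The entries of $\hat A-A_J$ are at most $R/T$ in absolute value, and $\operatorname{sp}(B'_J-B_J)\le R/(2T)$ for all $B'\in\mathcal C_{t_0}$.*
3. *If $J\ne[n]$, then $1/\eta\le\tau$. Moreover, for $B'=B$ and every $B'\in\mathcal C_{t_0}$, the distribution $y_{B'}(X)$ puts mass at most $ne^{-c\eta\|X\|_1}$ outside $J$.*

Let $\hat F=\sum_{t>t_0}x_t^\top\hat Ay_{(B_t)_J}(X_{t-1})$ be the reward predicted during tracking. Then
$$\begin{aligned}\mathrm{Regret}(T)={}&\underbrace{V^*(A,B)-V^*(\hat A,B_J)}_{(a)}+\underbrace{V^*(\hat A,B_J)-V^*(\hat A,\hat B)}_{(b)}\\&+\underbrace{V^*(\hat A,\hat B)-\hat F}_{(c)}+\underbrace{\hat F-\sum_{t=1}^Tx_t^\top Ay_B(X_{t-1})}_{(d)}.\end{aligned}\tag{3}$$
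Term $(a)$ is controlled by Lemma 6. For term $(b)$, we transport the true optimal plan to the estimated game. For term $(c)$, we transport the estimated plan to each later model. Term $(d)$ is the prediction error along the realized trajectory, which Lemma 3 controls.

At $\eta=T^{-1/2}$, Lemma 6 alone would allow logit errors of order $T^{1/6}$ by the last round. This is why the model keeps being updated after the plan is fixed.

## 4 Regret Lower Bounds

Both constructions offer two mirror-image plans. Postponing the choice between them is costly, so the optimizer must choose before it can tell which is better. All constants in this section are absolute.

### 4.1 Lower Bounds for Nondegenerate Games

Index the rows by $1,2,3$ and the columns by $0,1,2$. Let rewards be Bernoulli, and set
$$B=\begin{pmatrix}3/4&(1+\alpha_1)/2&(1-\alpha_1)/2\\3/4&(1-\alpha_2)/2&(1+\alpha_2)/2\\3/4&1/2&1/2\end{pmatrix},\qquad A_{ij}=\frac14+\frac12\mathbf 1\{j\ne0\}-b_i.\tag{4}$$
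In game $+$, we take $(\alpha_1,\alpha_2)=(1,1-\theta)$ and $(b_1,b_2,b_3)=(1,1+\phi,0)/32$. Game $-$ exchanges the subscripts 1 and 2. Rows 1 and 2 are costly and push the learner away from column 0 in opposite directions.

**Theorem 3.** *There is $\mu_0>0$ such that the following hold for $C/T\le\eta\le T^{-1/3}$. In each case the hard game has the form (4) and margin at least $\mu_0$.*

1. *Every algorithm, even one that knows $B$, has $\mathbb E[\mathrm{Regret}(T)]\ge cT^{2/3}$ in some such game.*
2. *Every algorithm, even one that knows $A$, has $\mathbb E[\mathrm{Regret}(T)]\ge c(T/\eta)^{2/5}$ in some such game.*

### 4.2 Lower Bound for General Games

With columns again indexed by $0,1,2$, let
$$A=\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix},\qquad B=\frac12\begin{pmatrix}1&1+\theta&0\\1&0&1-\theta\end{pmatrix}.\tag{5}$$
Each row keeps one rewarding column nearly tied with column 0 and suppresses the other.

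**Theorem 4.** *Every algorithm has $\mathbb E[\mathrm{Regret}(T)]\ge c\min\{T,\eta^{3/5}T^{7/5}\}$ in some game of the form (5).*

The hard value of $\theta$ tends to zero with $T$, so these games approach a degenerate one. Hence the constant in Theorem 1 must depend on the game.

## 5 Conclusion

We determined, up to logarithmic factors, the minimax cost of not knowing the game when playing against Hedge. At the standard step size, almost every game can be exploited to within $\tilde{\mathcal O}(T^{2/3})$ of the informed optimum, although no sublinear guarantee holds uniformly over games.

Several variants remain open. If $A$ is known and $\eta=T^{-1/2}$, our bounds for nondegenerate games are $\Omega(T^{3/5})$ and $\tilde{\mathcal O}(T^{2/3})$. We do not decide whether each fixed degenerate game admits sublinear regret at that step size. We also do not treat other regularizers, or the $\sqrt T$-sized surplus in zero-sum games.

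## References

- R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- A. Assos, Y. Dagan, and C. Daskalakis. Maximizing utility in multi-agent environments by anticipating the behavior of other learners. arXiv:2407.04889, 2024.
- A. Assos, Y. Dagan, and N. Rajaraman. Computational intractability of strategizing against online learners. arXiv:2503.04202, 2025.
- M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Selling to a no-regret buyer. EC, 2018.
- W. Brown, J. Schneider, and K. Vodrahalli. Is learning in games good for the learners? NeurIPS, 2023.
- Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. NeurIPS, 2019.
- I. I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady*, 1967.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.
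- N. Haghtalab, F. Fang, T. H. Nguyen, A. Sinha, A. D. Procaccia, and M. Tambe. Three strategies to success: learning adversary models in security games. IJCAI, 2016.
- J. Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. NeurIPS, 2024.
- Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.
- J. Park, J. Kwon, and D. Lee. Infinite-horizon reinforcement learning with multinomial logistic function approximation. arXiv preprint, 2024.
- Y. Su and E.-V. Vlatakis-Gkaragkounis. No coin left behind: maximizing strategic surplus against no-regret dynamics. arXiv:2604.05129, 2026a.
- Y. Su and E.-V. Vlatakis-Gkaragkounis. The complexity of strategizing against no-regret learners: pure when it is easy, hard even when mixed. arXiv:2610.36261, 2026b.
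- B. von Stengel. Computing equilibria for two-person games. In *Handbook of Game Theory*, vol. 3, 2002.
- J. Wu, W. Shen, F. Fang, and H. Xu. Inverse game theory for Stackelberg games: the blessing of bounded rationality. NeurIPS, 2022.
- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.
- Y. Zhang, Y.-A. Ma, and E. Mazumdar. Learning to steer learners in games. arXiv:2502.20770, 2025.

## Appendix A. Related Work

**Steering Learners with Unknown Payoffs.** The closest work is Zhang et al. (2025). They show that the Stackelberg value cannot be guaranteed against all no-regret learners. They attain it asymptotically against restricted classes, including stochastic mirror ascent with known parameters. Their optimizer knows $A$ and observes mixed strategies. Brown et al. (2023) obtain the Stackelberg value against learners with no adaptive regret. We fix the learner to be Hedge, use weaker feedback, and compete with the optimal sequence.

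**Quantal Responses.** Haghtalab et al. (2016) and Wu et al. (2022) recover a follower's utilities from logit responses. Their follower has no memory, so a query does not affect later responses. Against Hedge, every query changes the state permanently.

**Policy Regret.** Our regret is a policy regret against all action sequences, and the opponent has unbounded memory. For general opponents of this kind, sublinear policy regret is impossible even against fixed actions (Arora et al., 2012).

**Tools.** The likelihood-to-Hellinger argument in Lemma 3 is standard (Zhang, 2006; Liu et al., 2022). Lee et al. (2024) use convex likelihood confidence sets for generalized linear models. Predicting with a centroid is the center-of-gravity method, which Maass and Turán (1994) applied to learning halfspaces. The map $\Phi$ is a weighted least-squares correction of the kind used in affine scaling (Dikin, 1967).

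## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 1

Suppose that $\mu(B)=0$, and let $(x,w)$ attain the minimum. Then $w$ is supported on best responses to $x$, and $(Bw)_i=0$ whenever $x_i>0$.

Consider the polyhedron $\{(x',v):x'\in\Delta_m,\ B^\top x'\le v\mathbf 1\}$. The inequalities that are tight at $(x,\max_j(B^\top x)_j)$ have linearly dependent normals. Indeed, $\sum_jw_j(Be_j,-1)=(Bw,0)$ lies in the span of the vectors $(e_i,0)$ with $x_i=0$.

These inequalities define a nonempty bounded face. At a vertex of that face, the tight normals have rank at least $m$ and are dependent, so there are at least $m+1$ of them. If the vertex has support size $k$, exactly $m-k$ are sign constraints. It therefore has at least $k+1$ best responses, and $B$ is degenerate.

The second claim follows from $\|(B'-B)w\|_\infty\le\operatorname{sp}(B'-B)\|w\|_1$ for $w\perp\mathbf 1$, and $\|g_{B'}(x)-g_B(x)\|_\infty\le\operatorname{sp}(B'-B)$. Deleting columns that are never best responses preserves the other gaps and restricts the choice of $w$, which gives the last claim. ∎

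### B.2 Proof of Lemma 2

The gradient of $\log\operatorname{sm}(u)_j$ is $e_j-\operatorname{sm}(u)$, which has $\ell_1$-norm at most 2. This gives the bound on log-probabilities. Multiplying the directional derivative by $\operatorname{sm}(u)_j$, summing over $j$, and integrating gives the $\ell_1$ bound. The KL divergence is a Bregman divergence of log-sum-exp. The second derivative of log-sum-exp in direction $v$ is a variance, and so is at most $\|v\|_\infty^2$.

For the second statement, the mean value theorem gives
$$|e^{-\eta g_j(1+b_j)}-e^{-\eta g_j}|\le|b_j|\,\eta g_je^{-\eta g_j/2}\le|b_j|.$$
Since $\sum_je^{-\eta g_j}\ge1$, normalization increases the $\ell_1$ distance by a factor of at most 2. ∎

## Appendix C. Proofs for Sections 3.1 and 3.2

### C.1 Proof of Lemma 3: Prediction with Few Episodes

For a fixed $B'$, the conditional mean of $\sqrt{y_{B'}(X_{t-1})_{j_t}/y_B(X_{t-1})_{j_t}}$ is $1-\mathsf H_t^2(B')$. Hence
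$$\exp\Big(\tfrac12\big(L_t(B)-L_t(B')\big)+\sum_{s\le t}\mathsf H_s^2(B')\Big)$$
is a nonnegative supermartingale. Apply Ville's inequality at level $T^{2d+1}$ to each of the $T^{2d}$ matrices with entries in $\{1/T^2,2/T^2,\dots,1\}$.

Changing every entry by at most $T^{-2}$ changes each log-probability by at most $2/T$. It therefore changes each of $L_t$ and $\sum_{s\le t}\mathsf H_s^2$ by at most 2. Thus, with probability at least $1-1/T$, all $t$ and all $B'$ satisfy
$$\sum_{s\le t}\mathsf H_s^2(B')\le\tfrac12\big(L_t(B')-L_t(B)\big)+\iota,\qquad\iota=(2d+1)\log T+3.$$
Since $\beta=2\iota+2$, the first claim follows. The same inequality gives $L_t(B)\le\min L_t+2\iota$. So $\mathcal C_t$ contains every point of the cube within entrywise distance $T^{-2}$ of $B$, and its volume is at least $T^{-2d}$.

Grünbaum's theorem (1960) states that a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. When a model leaves $\mathcal C_t$, some closed halfspace contains that model and misses $\mathcal C_t$. The volume therefore shrinks by a factor of $1-1/e$ between consecutive model changes. The number of changes is at most
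$$\frac{2d\log T}{\log(e/(e-1))}\le K-1.$$
If an episode ends with round $t$, its model belongs to $\mathcal C_{t-1}$. By the first claim, that episode contributes at most $\beta+1$ to $\sum_t\mathsf H_t^2(B_t)$. ∎

### C.2 Proof of Lemma 4: Correcting One State

On bounded sets, $N$ and $\rho$ are Lipschitz functions of $(B'\Pi,z,g)$. At $(\hat B,x,g_{\hat B}(x))$, we have $\rho=0$, and the definition of the margin gives $N\succeq(\mu/2)\Pi$. For small $\xi$, it follows that $N\succeq(\mu/4)\Pi$ and $\|w\|_1\le C\xi\le1/2$.

Let $z'=\Phi(B',z,g)$ and $g'=g\odot(\mathbf 1-w)$. Then
$$\Pi(B'^\top z'+g')=\rho-Nw=0,$$
so $B'^\top z'+g'$ is a multiple of $\mathbf 1$. Since $g'\ge0$ and $\min_jg'_j=0$, this means that $g_{B'}(z')=g'$. ∎

### C.3 Proof of Lemma 5: Transporting a Plan

Write $z(s)=P(s)+4R\mathbf 1$ and $g(s)=g_{\hat B}(P(s))$. Let $N(s),\rho(s),w(s)$ be the associated quantities.

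Dividing both $z$ and $g$ by $s$ leaves $w$ unchanged. We may therefore apply Lemma 4 with $x=P(s)/s$ and $\xi\le R/T+4mR/s$, which is small because $s\ge s_0$. This gives
$$N(s)\succeq(\mu s/4)\Pi,\qquad\|w(s)\|_1\le CR/s.$$
Since $\Pi(\hat B^\top P+g)=0$, we have
$$\rho(s)=\Pi\big((B'-\hat B)^\top P(s)+4RB'^\top\mathbf 1\big).$$
Hence $\|\dot\rho\|_1\le CR/T$. The functions $z$ and $g$ are $C$-Lipschitz, so $\|\dot N\|\le C$. It follows that $w$ is Lipschitz and, almost everywhere,
$$\|\dot w\|_1=\|N^{-1}(\dot\rho-\dot Nw)\|_1\le CR/s^2.$$

Let $\lambda_k(s)\in[e^{-\Gamma/s},1]$ be the scalar factor in (2). Then $Z_i=a_iz_i$, where $a_i=\lambda_k(1-(B'w)_i)$. The preceding bounds imply
$$a_i\ge\tfrac12,\qquad|a_i-1|\le2\Gamma/s,\qquad|\dot a_i|\le C\Gamma/s^2,\qquad\frac{d}{ds}\log a_i\ge\frac{R\log T-CR}{s^2}\ge0.$$

*Statement 1.* Both $a_i$ and $z_i$ are positive and nondecreasing. Moreover, $\dot Z\ge\dot P/2$ and $Z_i\ge2R$.

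*Statement 2.* Replacing $(k,B')$ by $(k',B'')$ multiplies $a_i$ by at least $\exp((R\log T-CR)/s)\ge1$.

*Statement 3.* This follows from $|a_i-1|\le2\Gamma/s$, $\|z\|_1\le2s$, and $\|z-P\|_1=4mR$.

*Statement 4.* The product rule gives $\|\dot Z-\dot P\|_1\le C\Gamma/s$. Gaps are positively homogeneous, so Lemma 4 gives
$$g_{B'}(Z)=\lambda_k\,g\odot(\mathbf 1-w).$$
Each multiplier $\lambda_k(1-w_j)$ is within $2\Gamma/s\le1/2$ of one. By Lemma 2, $\|y_{B'}(Z)-y_{\hat B}(P)\|_1\le4n\Gamma/s$. Combining these two estimates proves the claim. ∎

## Appendix D. Proof of Lemma 6: Exploration

We work on the event of Lemma 3, intersected with the following two events.

- For all $i,j,t$, the number of occurrences of $(i,j)$ by round $t$ is at least $\frac12\sum_{s\le t}x_{s,i}\,y_B(X_{s-1})_j-\log(dT)$.
- For all $i,j,q$, if $(i,j)$ is observed $q$ times, the mean of its first $q$ rewards is within $\sqrt{\log(2dT^2)/(2q)}$ of $A_{ij}$.

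Each has probability at least $1-1/T$. The first follows from Ville's inequality, since a Bernoulli variable $Y$ with mean $p$ satisfies $\mathbb Ee^{-Y}\le e^{-p/2}$. The second follows from the Azuma–Hoeffding inequality.

### D.1 Information from Sweeps

The next lemma does not use Assumption 1.

**Lemma 7.** *Fix columns $j,l$ and a constant $c_0>0$. Consider sweeps of total length $M\ge h$, completed by round $t$, whose directions are at least $c_0\mathbf 1$. Suppose that in each of their rounds the current model gives probability at least $1/(en)$ to each of $j$ and $l$. Then, for every $i$, the pairs $(i,j)$ and $(i,l)$ are each observed at least $cM$ times. Moreover, for $B'\in\mathcal C_t$ and $D=B'-B$,*
$$|D_{ij}-D_{il}|\le\frac{C\sqrt{\log T}}{\eta h\sqrt M}.$$

*Proof.* Call one of these rounds *good* if both columns have true probability at least $1/(2en)$. By Lemma 3, all but $C\log^2T$ of them are good.

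Fix $i$ and let $h'=\lfloor c_0h/4\rfloor$. Each sweep contains $2h'$ consecutive rounds in which $e_i$ is played. Pair each of the first $h'$ rounds with the round $h'$ steps later. Since $M\ge\lfloor T^{1/3}\rfloor$, at least $cM$ of these disjoint pairs consist of two good rounds. The counting event now gives the first claim.

In a good round $s$, let $p=y_B(X_{s-1})$, $q=y_{B'}(X_{s-1})$, and
$$\delta_s=\log\frac{q_j}{p_j}-\log\frac{q_l}{p_l}=\eta X_{s-1}^\top D(e_j-e_l).$$
One of the two logarithms has absolute value at least $|\delta_s|/2$. Therefore
$$\mathsf H_s^2(B')\ge\frac1{4en}\big(1-e^{-|\delta_s|/4}\big)^2\ge c\min\{1,\delta_s^2\}.$$
Within a pair, $\delta_{s+h'}-\delta_s=\eta h'(D_{ij}-D_{il})$, which has absolute value at most 2. Each good pair thus contributes at least $c(\eta h)^2(D_{ij}-D_{il})^2$ to $\sum_s\mathsf H_s^2(B')$. This sum is at most $\beta$, which proves the second claim. ∎

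### D.2 The Warm-Up

During the warm-up, all logits lie in $[0,1]$ under every model. Lemma 7 therefore applies to every pair of columns, with $M=h$.

Suppose first that $\eta\le T^{-2/3}$. Then $h=\lfloor\tau\rfloor$, $1/(\eta\tau^{3/2})=\tau/T$, and $\tau^{-1/2}\le\tau/T$. For every $B'\in\mathcal C_h$, we obtain
$$\operatorname{sp}(B'-B)+\max_{i,j}|\hat A_{ij}-A_{ij}|\le C\sqrt{\log T}\,\frac\tau T.\tag{6}$$
This proves Lemma 6 in this case. Note that (6) holds for every game.

For the rest of this appendix, let $\eta>T^{-2/3}$. Then $h=\lfloor1/\eta\rfloor\le\tau$, and every $B'\in\mathcal C_h$ satisfies
$$\operatorname{sp}(B'-B)\le\epsilon_0:=C\sqrt{\eta\log T}\le CT^{-1/6}\sqrt{\log T}.$$

### D.3 The Calibration

**Relevant columns.** We claim that there is a constant $c_1>0$ for which every column $j$ is of one of two types.

- (I) $g_B(x)_j\ge c_1$ for all $x\in\Delta_m$.
- (II) Some $x^j\in\Delta_m$ with $x^j\ge c_1\mathbf 1$ has $g_B(x^j)_l\ge c_1$ for all $l\ne j$.

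To see this, fix a small constant $\delta$ and suppose that $g_B(x)_j<\delta$ for some $x$. Apply Lemma 4 with $B'=\hat B=B$, $z=x+\delta\mathbf 1$, $g_j=0$, and $g_l=g_B(x)_l+\delta$ for $l\ne j$. The corrected state has norm at most 2. Its coordinates, and its gaps outside $j$, are at least $\delta/2$. Normalizing proves the claim with $c_1=\delta/4$.

Since $\epsilon_0\le c_1/2$, the set $J$ consists exactly of the columns of type (II). Columns of type (I) have gap at least $c_1\|X\|_1/2$ under $B$ and under every matrix in $\mathcal C_h$. This proves statement 3.

**The tree.** The convex set $\{x\in\Delta_m:x\ge c_1\mathbf 1\}$ is covered by the closed best-response regions of the columns in $J$ under $\bar B$. Each region meets this set, since it contains $x^j$. The set is connected, so the graph recording which regions intersect within it is connected. Hence every edge of the chosen tree has $x^{jl}\ge c_1\mathbf 1$.

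Let $B'$ be any later model. Apply Lemma 4 with reference $\bar B$, $z=x^{jl}$, and $g=g_{\bar B}(x^{jl})$. After normalization, this gives a point of $W_{jl}(B')$ within $C\epsilon_0$ of $x^{jl}$. Each projection $x$ therefore exists and satisfies $|x_i/x_i^{jl}-1|\le C\epsilon_0$.

**Duration.** After a sweep, the state lies on the ray through its direction. The next walk is empty unless the edge or the model has changed since the previous walk began.

A change of edge multiplies the elapsed time by at most $C$, and this happens at most $n$ times. A change of model takes the elapsed time from $t$ to at most $(1+C\epsilon_0)t+1$, and this happens at most $K$ times. We have $(1+C\epsilon_0)^K\le2$, and the sweeps take $C\tau\log T$ rounds in total. Thus $t_0\le C\tau\log T\le R$, which is statement 1.

**Accuracy.** For each edge, at least $\lceil\tau/h\rceil$ repetitions contain no model change. In each of them, the sweep starts at a state where $j$ and $l$ both have the largest logit under the current model. During the sweep, every logit increases by an amount in $[0,1]$. Both columns therefore keep probability at least $1/(en)$.

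Lemma 7 applies with $M\ge\tau$ and $\eta h\ge1/2$. Summing its bound along paths in the tree gives $\operatorname{sp}(B'_J-B_J)\le C\sqrt{\log T/\tau}$. The sample counts give the same bound for the entries of $\hat A-A_J$. Since $\tau^{-1/2}=\tau/T$, statement 2 follows. ∎

## Appendix E. Performance Analysis

### E.1 Proof of Theorem 1

We work on the event of Lemma 6 and bound the terms of (3). By Lemma 1, both $B_J$ and $\hat B$ have margin at least $\mu/2$. Every later model, restricted to $J$, is within $R/T$ of $\hat B$ in $\operatorname{sp}$. Hence Lemma 5 applies.

**Term $(a)$.** By statement 3 of Lemma 6, deleting the columns outside $J$ changes the value of any sequence by at most $C\tau$. Replacing $A_J$ by $\hat A$ changes it by at most $R$. Thus $(a)\le R+C\tau$.

**Term $(b)$.** Let $P^*$ interpolate an optimal sequence for $(\hat A,B_J)$. Let $Z$ be the curve (2) for this plan, with reference $B_J$, target $\hat B$, and $k=K$. Walk from the origin to $Z(s_0)$ and then follow $Z$, truncating or extending the path to length $T$. By statement 3 of Lemma 5, the part with $s\le T-C\Gamma$ is retained. Rewards are nonnegative, so statement 4 and (1) give
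$$\begin{aligned}V^*(\hat A,\hat B)&\ge I_{\hat A,B_J}(P^*)-s_0-C\Gamma-\int_{s_0}^T\frac{C\Gamma}s\,ds-2\eta T\\&\ge V^*(\hat A,B_J)-C\Gamma\log T-4\eta T.\end{aligned}$$

**Term $(c)$.** Throughout Step 4, the state is dominated by the current point $Z_{k,B'_J}(s)$. This holds initially because $X_{t_0}\le R\mathbf 1$. It is preserved at model changes by statement 2 of Lemma 5. Hence all walks are feasible.

Let $s_1$ be the final value of $s$. Either $s_1=T$, or $T=\|X_T\|_1\le s_1+C\Gamma$. The parameter intervals followed in successive episodes cover $[s_0,s_1]$ and overlap only at their endpoints.

Apply (1) in each round with that round's model, and discard the nonnegative rewards earned off these curves. Statement 4 of Lemma 5 then gives
$$\hat F\ge\int_{s_0}^{s_1}\Big(\dot P^\top\hat Ay_{\hat B}(P)-\frac{C\Gamma}s\Big)ds-2\eta T\ge V^*(\hat A,\hat B)-C\Gamma\log T-4\eta T.$$

**Term $(d)$.** Replacing $\hat A$ by $A_J$ and restoring the deleted columns costs at most $R+C\tau$. By Lemma 3 and the Cauchy–Schwarz inequality,
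$$\sum_t\|y_{B_t}(X_{t-1})-y_B(X_{t-1})\|_1\le\sqrt{8TK(\beta+1)}\le C\sqrt T\log T.$$
The first $t_0$ rounds earn nonnegative reward. Thus $(d)\le R+C\tau+C\sqrt T\log T$.

Finally, $\Gamma\le C\tau\log^4T$ and $\eta T\le\tau$. The four terms sum to at most $C\tau\log^5T$. ∎

### E.2 Proof of Theorem 2

The bound is trivial if $\eta>T^{-2/3}$, so assume otherwise. By (6), Lemma 2, and the shift invariance of the softmax, the value of any sequence differs between $(A,B)$ and $(\hat A,\hat B)$ by at most
$$T\Big(\max_{i,j}|\hat A_{ij}-A_{ij}|+2\eta T\operatorname{sp}(\hat B-B)\Big)\le C\eta T\tau\sqrt{\log T}.$$
Starting the sequence at $X_h$ instead of the origin costs at most $2\eta hT$. Omitting its last $h$ moves costs at most $h$. Since $\eta T\ge1$ and $\eta T\tau=\eta^{3/5}T^{7/5}$, the theorem follows. ∎

## Appendix F. Lower Bound Proofs

Let $u_t$ and $v_t$ be the cumulative masses on rows 1 and 2. Each proof uses two mirror-image games $\pm$ and a time $\sigma$, and establishes two facts.

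- The laws of the first $\sigma$ rounds under the two games have KL divergence at most $1/2$.
- In game $+$, every sequence with $v_\sigma\ge u_\sigma$ has regret at least some $\Lambda>0$.

By symmetry, every sequence with $v_\sigma<u_\sigma$ then has regret at least $\Lambda$ in game $-$. By Pinsker's inequality,
$$\mathbb P_+(v_\sigma\ge u_\sigma)+\mathbb P_-(v_\sigma<u_\sigma)\ge1/2.$$
Regret is nonnegative, so one of the two games has expected regret at least $\Lambda/4$.

### F.1 Proof of Theorem 3

Set $\epsilon=\sigma/T$. For the first statement, take $\sigma=\lfloor T^{2/3}\rfloor$ and $(\theta,\phi)=(0,\epsilon)$. For the second, take $\sigma=\lfloor(T/\eta)^{2/5}\rfloor$ and $(\theta,\phi)=(\epsilon,0)$. The two games share $B$ in the first case and $A$ in the second. In both cases $\epsilon\le1/4$.

Put $D_t=\alpha_1u_t-\alpha_2v_t$ and $\nu=\eta/2$. Relative to column 0, the logits of columns 1 and 2 are $\nu(\pm D_t-t/2)$.

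**Margin.** Each pure row has a unique best response, and the three columns are never all tied. So $B$ is nondegenerate for every $\theta\in[0,1/4]$. Lemma 1 and compactness give a common margin $\mu_0>0$.

**Divergence.** In the first case, only the rewards distinguish the games. Their means lie in $[3/16,3/4]$ and differ by at most $\epsilon/32$. By the chain rule, the divergence is at most $\sigma\epsilon^2/100\le1/100$.

In the second case, the logits at a state of norm $t$ differ by at most $\eta\epsilon t/2$. By Lemma 2, the divergence is at most $\eta^2\epsilon^2\sigma^3/24\le1/24$.

**Regret.** Consider game $+$. The value of a sequence is
$$\frac T4+\frac12\sum_{t=0}^{T-1}f(t,D_t)-\frac{u_T+(1+\phi)v_T}{32},\qquad f(t,D)=\frac{2e^{-\nu t/2}\cosh(\nu D)}{1+2e^{-\nu t/2}\cosh(\nu D)}.$$
The function $f$ increases with $|D|$. Let $U=\max_{t\le T}|D_t|$.

Suppose first that $U\le T/4$. If $\eta T$ exceeds a large enough constant, then $f(t,D_t)\le1/4$ and $f(t,t)\ge3/4$ for $t\ge3T/4$. Also, $f(t,t)\ge f(t,D_t)$ for all $t$. Always playing row 1 is therefore better by at least $\frac14(T/4-1)-T/32\ge c\sigma$.

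Now suppose that $U>T/4$. Compare with the sequence that first puts total mass $U$ on row 1 and then plays row 3. This gives
$$\mathrm{Regret}(T)\ge\frac12\sum_{t=0}^{T-1}\big[f(t,\min\{t,U\})-f(t,D_t)\big]+\frac{u_T+(1+\phi)v_T-U}{32}.\tag{7}$$
Every summand is nonnegative. Since $U\le\max\{u_T,(1-\theta)v_T\}$ and $\theta+\phi=\epsilon$, the last term is at least
$$\frac{\min\{v_T,\,u_T+\epsilon v_T\}}{32}\ge\frac{\min\{v_T,\,\epsilon U\}}{32}.$$
If $v_\sigma\ge\sigma/16$, this is at least $c\sigma$. Otherwise, $v_\sigma\ge u_\sigma$ implies $u_\sigma+v_\sigma\le\sigma/8$, and we use the sum in (7). There are two cases.

*Case $\nu\sigma\le1$.* For $t\in[2/\nu,3/\nu]$, we have $t\le U$ and $|D_t|\le t-\sigma/2$. For such $t$ and $D\in[t-\sigma/2,t]$,
$$\partial_Df=\nu\tanh(\nu D)f(1-f)\ge c\nu.$$
By the mean value theorem, each corresponding summand is at least $c\nu\sigma$. There are at least $1/(2\nu)$ of them.

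*Case $\nu\sigma>1$.* For $t\in[\sigma/2,\sigma]$, we have $t\le U$ and $|D_t|\le t/4$. The difference $f(t,t)-f(t,t/4)$ is a positive continuous function of $\nu t\in[1/2,\infty)$ and tends to 1. It is therefore bounded below by a positive constant.

In every case the regret is at least $c\sigma$, which proves both statements. ∎

### F.2 Proof of Theorem 4

Take $\sigma=\lfloor\min\{(T/\eta)^{2/5},1/\eta\}\rfloor$, $\epsilon=\sigma/T$, and $\theta=\pm\epsilon$. At a state of norm $t$, the logits in the two games differ by at most $\eta\epsilon t$. By Lemma 2, the divergence over the first $\sigma$ rounds is at most $\eta^2\epsilon^2\sigma^3/6\le1/6$.

Consider game $+$ and let $\nu=\eta/2$. At the state $(u,v)$ with $u+v=t$, the logits relative to column 0 are $\nu(\epsilon u-v)$ and $-\nu(u+\epsilon v)$. Hence
$$\frac1{y_1}=1+e^{\nu(-\epsilon t+(1+\epsilon)v)}+e^{\nu(-(1+\epsilon)t+2v)},\qquad\frac1{y_2}\ge1+e^{\nu\epsilon t}+e^{-\nu(1+\epsilon)t}.$$
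Always playing row 1 earns $y_t^*$ in round $t+1$, where
$$1/y_t^*=1+e^{-\nu\epsilon t}+e^{-\nu(1+\epsilon)t}\le3.$$
Using $\nu\epsilon t\le1/2$, we obtain
$$\frac1{\max\{y_1,y_2\}}\ge\frac1{y_t^*}+\min\Big\{\frac{\nu v}2,\ 2\nu\epsilon t\Big\}.$$

The reward in any round is at most $\max\{y_1,y_2\}$. So no sequence earns more than row 1 does in any round. If $v_\sigma\ge u_\sigma$, then $v_t\ge\sigma/2$ for all $t\ge T/2$, and the minimum above is at least $\nu\sigma/4$. Each such round loses at least $\nu\sigma/48$. The regret is therefore at least
$$c\,\eta T\sigma\ge c\min\{T,\eta^{3/5}T^{7/5}\}.\qquad∎$$
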